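# Two-step estimation of nonparametric panel data models with random effects: a corrected limit theorem with an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 3.1 of Su and Ullah (2007) is false as stated, because its variance omits the noise of the first step. We give a counterexample and prove a corrected version of the theorem by elementary moment calculations. To the original assumptions we add strict exogeneity with a tail condition, bounded bivariate design densities, continuity of the second derivatives and their conditional means, a support with null boundary, and a kernel positive at zero. Every limiting ratio of the two bandwidths is covered. The bias remainder is negligible if the first-step bandwidth is not too large.

*Keywords:* Local linear estimation; Panel data models; Random effects; Leverage

*JEL classification:* C1; C14; C33

## 1. Introduction

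In a nonparametric panel with random effects, the local linear least squares (LLLS) estimator makes no use of the correlation within individuals. Weighting the local fit by the error covariance does not help asymptotically (Lin and Carroll, 2000). Ruckstuhl et al. (2000) instead transform the response with a first-step fit and smooth again. Su and Ullah (2007), henceforth SU, extend this method to vector regressors, derivatives and two bandwidths. Martins-Filho and Yao (2009) and Su et al. (2013) study related estimators for general parametric covariances.

Our aim was a simpler proof of SU's Theorem 3.1. **That theorem is false, so it cannot be proved as stated.** Its proof discards the first-step noise, which in general contributes to the limit. We therefore prove a corrected theorem, under SU's assumptions and the regularity conditions R1–R4 below. It retains their bias terms and their part (iii), and it replaces their variance and their optimal scale parameter. Their limit law is recovered in two special cases.

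SU's argument rests on a uniform asymptotic expansion of the first step and on a U-statistic calculation, neither of which is written out. Our proof is longer than their sketch, but it is complete and needs neither tool. One lemma replaces the first-step weights by kernel weights in mean square. What remains is to compute means and variances of independent sums and to apply Lindeberg's theorem. No uniform convergence rate is used, so the bandwidth conditions need no logarithmic factor.

The ingredients are classical. Cell coverings and trace bounds for least squares are standard in distribution-free regression (Györfi et al., 2002), and our treatment of the noise is a projection in the sense of Hájek (1968). The following attributions are from memory. Kernel convolutions appear in the common-bandwidth variance of Ruckstuhl et al. (2000). Martins-Filho and Yao (2009) and Su et al. (2013) normalize their transformations to have unit diagonal, which removes the term at issue. The smallest variance in Corollary 3.2 is the one attained by the different estimator of Wang (2003). We claim no novelty for these points, and we have not compared our proof line by line with those papers.

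Section 2 defines the estimator and Section 3 states the results. Section 4 gives the counterexample. The theorem is proved in the Appendix.

## 2. The estimator

The model is
$$y_{it}=m(z_{it})+\varepsilon_{it},\qquad \varepsilon_{it}=u_i+v_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,$$
with $z_{it}\in\mathbb R^q$, $T$ fixed and $n\to\infty$. The vector $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{iT})'$ has covariance $\Sigma=\sigma_v^2I_T+\sigma_u^2i_Ti_T'$, where $\sigma_v^2>0$ and $i_T$ is a vector of ones. Put $\sigma^2=\sigma_u^2+\sigma_v^2$ and $P=\Sigma^{-1}$. Let $\tilde p_d$ and $\tilde p_o$ be the diagonal and off-diagonal entries of the symmetric root $P^{1/2}$, and let $\tilde\sigma_d$ be the diagonal entry of $\Sigma^{1/2}$.

The bandwidth matrices are $H_0=\operatorname{diag}(h_{01},\dots,h_{0q})$ and $H=\operatorname{diag}(h_1,\dots,h_q)$. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Euclidean norm of a vector or matrix, and
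$$\nu=n|H|,\qquad \nu_0=n|H_0|.$$
Indices $\alpha,\beta$ run over the $nT$ pairs $(i,t)$. The stacked responses, errors and values $m(z_\alpha)$ are $Y$, $\varepsilon$ and $\mathbf m$. The target is $M(z)=(m(z),(H\dot m(z))')'$. For a kernel $K$ and a fixed real $\tau$, the two steps are as follows.

1. For each $\alpha$, put $K_{\alpha\beta}=K(H_0^{-1}(z_\beta-z_\alpha))$. Minimize $\sum_\beta K_{\alpha\beta}\{y_\beta-\psi(z_\beta)\}^2$ over affine functions $\psi$, and write $\psi(z_\alpha)=(LY)_\alpha$.

2. With $W=I_n\otimes\tau P^{1/2}$, form $Y^*=LY+W(I-L)Y$. Then $\widehat M_H(z)$ is the LLLS estimator of $M(z)$ computed from $Y^*$ with bandwidth $H$. Its first entry is $\widehat m_H(z)=e'\widehat M_H(z)$, where $e=(1,0,\dots,0)'$.

If $K(0)>0$, the value $\psi(z_\alpha)$ is unique and linear in $Y$ even when the local design is singular. The matrix $L$ reproduces affine functions, and $L_{\alpha\beta}=0$ whenever $K_{\alpha\beta}=0$.

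## 3. Asymptotic property

SU's assumptions are the following.

**A1.** The triples $(u_i,v_i,z_i)$ are i.i.d., where $v_i$ and $z_i$ collect the $T$ periods.

**A2.** The density $f_t$ of $z_{it}$ has compact support $C_f$, on which it is continuous and bounded away from zero. The point $z$ is interior to $C_f$.

**A3.** The second partial derivatives of $m$ are bounded on $C_f$.

**A4.** $K(x)=\prod_jk(x_j)$, where $k$ is a continuous, compactly supported density with vanishing odd moments (equivalently, $k$ is even).

**A5.** $\|H_0\|\to0$, $\|H\|\to0$, $\nu_0\to\infty$, $n|H|^2\to\infty$, $\|H\|^4/|H|\to0$, and $\nu\|H\|^4$ has a finite limit.

We add four conditions, writing $m_{jj}=\partial^2m/\partial z_j^2$.

**R1.** $E(\varepsilon_i\mid z_i)=0$, $E(\varepsilon_i\varepsilon_i'\mid z_i)=\Sigma$, and $E\{\|\varepsilon_i\|^21(\|\varepsilon_i\|>x)\mid z_i\}\to0$ uniformly in $z_i$ as $x\to\infty$.

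**R2.** For $s\ne t$, the pair $(z_{1s},z_{1t})$ has a bounded density, and $E\{m_{jj}(z_{1s})\mid z_{1t}=x\}$ is continuous at $x=z$ for each $j$.

**R3.** The function $m$ is twice continuously differentiable on a neighborhood of $C_f$. The boundary of $C_f$ has Lebesgue measure zero, and $k(0)>0$.

**R4.** $h_{0j}/h_j\to\rho_j\in[0,\infty]$ for each $j$.

R1 makes exogeneity precise and holds for centered errors independent of the regressors. R2 excludes time-invariant regressors and gives a meaning to the constant $c_2$ below. The condition $k(0)>0$ defines the first step at observations with no neighbors, which A5 does not rule out. R4 always holds along a subsequence.

Let $\bar f=\sum_tf_t$, $\gamma_{21}=\int x^2k(x)\,dx$, $D=\operatorname{diag}(1,\gamma_{21}I_q)$ and $G(x)=(1,x')'K(x)$. Put $Q=\bar f(z)D$ and $\Gamma=\bar f(z)\int GG'$. Define
$$\mu_H(x)=\frac{\gamma_{21}}2\sum_jh_j^2m_{jj}(x),\qquad c_0=\sum_j(h_j^2+h_{0j}^2)m_{jj}(z),\qquad c_1=\tilde p_d\sum_jh_{0j}^2m_{jj}(z),$$
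$$c_2=\frac{\tilde p_o}{\bar f(z)}\sum_tf_t(z)\sum_{s\ne t}\sum_jh_{0j}^2E\{m_{jj}(z_{1s})\mid z_{1t}=z\}.$$
SU's bias terms are
$$B_0=\mu_H(z)e,\qquad B_1=(1-\tau\tilde p_d)\mu_{H_0}(z)e,\qquad B_2=-\tfrac12\gamma_{21}\tau c_2e,$$
and part (i) of their theorem asserts that
$$\sqrt\nu\,\{\widehat M_H(z)-M(z)-B_0-B_1-B_2\}\xrightarrow{d}N(0,\tau^2Q^{-1}\Gamma Q^{-1}).\tag{3.1}$$

The correct variance involves a smoothed kernel. If every $\rho_j$ is finite, let
$$G_\rho(x)=\int G(x-\operatorname{diag}(\rho)v)K(v)\,dv.$$
Otherwise let $G_\rho=0$. Put $K_\rho=e'G_\rho$ and $V=Q^{-1}\Lambda Q^{-1}$, where
$$\Lambda=\bar f(z)\int\Big\{\tau^2GG'+\tau(1-\tau\tilde p_d)\tilde\sigma_d(GG_\rho'+G_\rho G')+(1-\tau\tilde p_d)^2\sigma^2G_\rho G_\rho'\Big\}.$$

**Theorem 3.1.** *Assume A1–A5 and R1–R4.*

*(i) There are random vectors $Z_n\xrightarrow{d}N(0,V)$ such that*
$$\widehat M_H(z)-M(z)=B_0+B_1+B_2+\nu^{-1/2}Z_n+o_p(\|H\|^2+\|H_0\|^2).\tag{3.2}$$
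*If also $\nu\|H_0\|^4=O(1)$, the left side of (3.1) converges in distribution to $N(0,V)$.*

*(ii) The asymptotic mean squared error $\{e'(B_0+B_1+B_2)\}^2+e'Ve/\nu$ is minimized at*
$$\tau^*=\frac{c_0(c_1+c_2)+\eta\kappa_1}{(c_1+c_2)^2+\eta\kappa_2},\qquad \eta=\frac4{\nu\bar f(z)\gamma_{21}^2},\tag{3.3}$$
*provided the denominator is nonzero. Here*
$$\kappa_1=\int(\tilde p_d\sigma^2K_\rho^2-\tilde\sigma_dKK_\rho),\qquad \kappa_2=\int(K^2-2\tilde p_d\tilde\sigma_dKK_\rho+\tilde p_d^2\sigma^2K_\rho^2).$$

*(iii) If $\|H_0\|=o(\|H\|)$, then $\nu\|H_0\|^4\to0$, and $B_1$ and $B_2$ may be dropped from the limit law.*

**Corollary 3.2.** *Assume A1–A5, R1–R4 and $\nu\|H_0\|^4=O(1)$.*

*(a) If $\tau=1/\tilde p_d$, or if some $\rho_j=\infty$, then (3.1) holds. In the second case (3.3) is SU's formula for the optimal $\tau$.*

*(b) If every $\rho_j=0$, then $V=\omega(\tau)Q^{-1}\Gamma Q^{-1}$, where*
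$$\omega(\tau)=\operatorname{var}\Big(\varepsilon_{11}+\tau\tilde p_o\sum_{s=2}^T\varepsilon_{1s}\Big)=\tau^2+(1-\tau\tilde p_d)\{2\tau\tilde\sigma_d+(1-\tau\tilde p_d)\sigma^2\}.$$
*Hence (3.1) fails for all but at most two values of $\tau$. If moreover $T\ge2$ and $\sigma_u^2>0$, then $\omega$ is smallest at*
$$\tau^\circ=\frac{-\sigma_u^2}{\tilde p_o\{\sigma_v^2+(T-1)\sigma_u^2\}},\qquad \omega(\tau^\circ)=\frac{\sigma_v^2(\sigma_v^2+T\sigma_u^2)}{\sigma_v^2+(T-1)\sigma_u^2}.$$

Three remarks are in order.

(a) The error in SU's proof concerns their term $B_{13}$, which they declare negligible. It contains $\tau\tilde p_d-1$ times a kernel average of the first-step noise near $z$. When $H_0$ is small, that average is close to a kernel average of the errors themselves, so it has the same order as the main term.

(b) Since $k$ is even, $V$ is diagonal. SU's conclusion that the level and slope estimators are asymptotically independent therefore survives.

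(c) In Corollary 3.2(b), $\tau=0$ gives the LLLS variance factor $\sigma^2$. When $T\ge2$ and $\sigma_u^2>0$, the two-step estimator improves on this exactly for $0<\tau<2\tau^\circ$.

## 4. A counterexample and a numerical comparison

The following example refutes (3.1) without using Theorem 3.1. Take $q=1$, $T=2$, $m\equiv0$ and $z=1/2$. Let $z_{i1}$ be uniform on $[0,1]$, and let $z_{i2}=z_{i1}+\vartheta_i\pmod 1$, with $\vartheta_i$ independent of $z_{i1}$ and uniform on $[1/4,3/4]$. Both regressors are uniform, and $|z_{i1}-z_{i2}|\ge1/4$.

Let $u_i$ and $v_{it}$ be independent standard normal variables, independent of the regressors. Use $K(x)=\frac34(1-x^2)1(|x|\le1)$, $h=n^{-1/5}$ and $h_0=n^{-1/4}$. Then A1–A5 and R1–R4 hold. All bias terms vanish, and (3.1) asserts that $\sqrt{nh}\,\widehat m_H(z)\xrightarrow{d}N(0,0.3\tau^2)$.

Let $\mathbf s$ be the vector of second-step weights. Its entries sum to one and vanish unless $|z_\alpha-z|\le h$. We have
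$$\widehat m_H(z)=\mathbf w'\varepsilon,\qquad \mathbf w'=\mathbf s'\{L+W(I-L)\}.$$
Put $\phi_\beta=1(|z_\beta-z|\le h+h_0)$. If $\mathbf s_\alpha\ne0$, then $(L\phi)_\alpha=\phi_\alpha=1$. For large $n$, both $L\phi$ and $\phi$ vanish at the other observation of the same individual. Therefore $\mathbf w'\phi=1$, whatever the value of $\tau$.

Given the regressors, $\widehat m_H(z)$ is centered normal. Since $\Sigma\ge I_2$, the Cauchy–Schwarz inequality shows that its variance is at least
$$\|\mathbf w\|^2\ge\frac1{\|\phi\|^2}=\frac{1+o_p(1)}{4nh}.$$
For $|\tau|\le0.9$ we have $0.3\tau^2<1/4$. The limit superior of $\Pr\{\sqrt{nh}\,|\widehat m_H(z)|\le1\}$ is then strictly smaller than the value asserted by (3.1). Thus (3.1) is false for every such $\tau$.

To show the size of the correction, we evaluate Corollary 3.2(b) at $T=4$ and $\sigma_u^2=\sigma_v^2=1$, the values in SU's experiment. The entries come from the formula, not from simulation.

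| $\tau$ | 0 | 0.5 | 1 | $1/\tilde p_d=1.160$ | $\tau^\circ=1.809$ |
|---|---|---|---|---|---|
| Published factor $\tau^2$ | 0 | 0.250 | 1.000 | 1.346 | 3.273 |
| Correct factor $\omega(\tau)$ | 2.000 | 1.643 | 1.400 | 1.346 | 1.250 |

SU observed that their simulated standard deviation departs from their formula for small $\tau$, and suggested a finite-sample explanation. The table shows that a discrepancy persists in the limit.

## Appendix A

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. Let $U$ be a cube centered at zero that contains the support of $K$. Put
$$x_\alpha=H^{-1}(z_\alpha-z),\qquad I_\alpha=1(x_\alpha\in U),$$
so that $EI_\alpha=O(|H|)$.

We use two elementary facts. First, let $X$ be a sum of at most $n$ independent terms, each bounded by $C$ and nonzero with probability at most $C\pi$, where $n\pi\ge1$. Then
$$E(X-EX)^p\le C(n\pi)^{p/2},\qquad p=2,4,6.\tag{A.1}$$
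Indeed, on expanding the power, only products with at most $p/2$ distinct indices survive, and each index contributes $O(\pi)$. Second, A2 and R2 give, for $s\ne t$,
$$E(I_{1t}\mid z_{1s})\le C|H|.\tag{A.2}$$

Define the kernel weights $\bar L_{\alpha\beta}=K_{\alpha\beta}/\{\nu_0\bar f(z_\alpha)\}$. Let $N_\alpha$ be the number of individuals with at least one regressor in $z_\alpha+2H_0U$. By (A.1), $E(N_{1s}^4\mid z_1)\le C\nu_0^4$. Writing $L_\alpha$ and $\bar L_\alpha$ for the rows, put
$$d_\alpha=N_\alpha\|L_\alpha-\bar L_\alpha\|^2.$$

Let $\Delta=\{x\in C_f:x+H_0U\not\subset C_f\}$. This set lies within $O(\|H_0\|)$ of the boundary of $C_f$, which is compact and null. So its volume tends to zero, and it does not meet $z+HU$. By (A.2), for all $s,t$,
$$E\{I_{1t}1(z_{1s}\in\Delta)\}=o(|H|).\tag{A.3}$$

**Lemma A.1.** *For all $s$ and $t$, $E(I_{1t}d_{1s})=o(|H|)$.*

**Proof.** *A bound valid for every design.* Choose $c_K>0$ with $K\ge K(0)/2$ on $[-c_K,c_K]^q$. Tile $\mathbb R^q$ by translates of $c_KH_0[0,1)^q$, called cells. Fix a cell and a period, and let $\mathcal J$ be the set of observations of that period in that cell. For $\alpha\in\mathcal J$, let $\ell_\alpha$ be the corresponding diagonal entry of the orthogonal projection onto $\{(\psi(z_\beta))_{\beta\in\mathcal J}:\psi\text{ affine}\}$. This projection has rank at most $q+1$, so
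$$0\le\ell_\alpha\le1,\qquad \sum_{\alpha\in\mathcal J}\ell_\alpha\le q+1,\qquad \psi(z_\alpha)^2\le\ell_\alpha\sum_{\beta\in\mathcal J}\psi(z_\beta)^2,$$
the last by Cauchy–Schwarz.

Let $\psi$ be the local fit at $z_\alpha$ to an arbitrary vector $y$. We have $K_{\alpha\beta}\ge K(0)/2$ for $\beta\in\mathcal J$, and a least squares fit does not increase the weighted norm. Hence
$$(Ly)_\alpha^2\le C\ell_\alpha\sum_\beta K_{\alpha\beta}\psi(z_\beta)^2\le C\ell_\alpha\sum_\beta K_{\alpha\beta}y_\beta^2\le C\ell_\alpha\|y\|^2.$$
Thus $\|L_\alpha\|^2\le C\ell_\alpha$. Since also $\|\bar L_\alpha\|^2\le CN_\alpha/\nu_0^2$,
$$d_\alpha\le CN_\alpha\ell_\alpha+C(N_\alpha/\nu_0)^2.\tag{A.4}$$

*Interior rows.* Let $\alpha=(1,s)$, and condition on $z_1$ with $z_\alpha\notin\Delta$. The bounds in this part are uniform over such $z_1$. With $X_{\alpha\beta}=(1,\{H_0^{-1}(z_\beta-z_\alpha)\}')'$, put
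$$Q_\alpha=\nu_0^{-1}\sum_\beta K_{\alpha\beta}X_{\alpha\beta}X_{\alpha\beta}',\qquad \xi=\|Q_\alpha-\bar f(z_\alpha)D\|.$$
Individual 1 contributes $O(1/\nu_0)$ to $Q_\alpha$. Uniform continuity of $\bar f$ on $C_f$ then shows that $Q_\alpha$ has mean $\bar f(z_\alpha)D+o(1)$. By (A.1), $E\xi^4\to0$ and $\Pr(\xi>c)=O(\nu_0^{-3})$ for each fixed $c>0$.

Fix $c$ small. If $\xi\le c$, then $L_{\alpha\beta}=\nu_0^{-1}K_{\alpha\beta}e'Q_\alpha^{-1}X_{\alpha\beta}$ differs from $\bar L_{\alpha\beta}$ by at most $C\xi K_{\alpha\beta}/\nu_0$. If $\xi>c$, use (A.4) with $\ell_\alpha\le1$. In both cases
$$d_\alpha\le C\xi^2(N_\alpha/\nu_0)^2+CN_\alpha1(\xi>c).$$
By Cauchy–Schwarz, $E(d_\alpha\mid z_1)=o(1)+O(\nu_0^{-1/2})=o(1)$. Interior rows therefore contribute $o(|H|)$.

*Boundary rows.* Now let $z_\alpha\in\Delta$, so that only $s\ne t$ matters. The second term in (A.4) contributes $o(|H|)$ by (A.3). The first term, $N_\alpha\ell_\alpha$, depends on individual 1 only through $z_{1s}$. Indeed, $N_\alpha$ always counts that individual, and $\ell_\alpha$ involves only period $s$. By (A.2) and symmetry among individuals,
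$$E\{I_{1t}1(z_{1s}\in\Delta)N_{1s}\ell_{1s}\}\le\frac{C|H|}n\,E\sum_i1(z_{is}\in\Delta)N_{is}\ell_{is}.$$
Within a cell $J$, the $\ell_{is}$ sum to at most $q+1$. Each $N_{is}$ is at most the number of observations in $J+2H_0U$, whose mean is at most $Cn\operatorname{vol}(J)$. The right side is thus at most $C|H|$ times the total volume of the cells meeting $\Delta$. Those cells lie within $O(\|H_0\|)$ of the boundary of $C_f$, so this volume tends to zero. □

**Proof of Theorem 3.1.** Put $a=\tau\tilde p_d$, $b=\tau\tilde p_o$ and $\delta=L\mathbf m-\mathbf m$. Uniformly in $x\in C_f$, as $y-x\to0$,
$$r(x,y):=m(y)-m(x)-\dot m(x)'(y-x)=\tfrac12(y-x)'\ddot m(x)(y-x)+o(\|y-x\|^2).$$
Let $\mathbf r$ have entries $r(z,z_\alpha)$, and let $\mathbf G$ have rows $G(x_\alpha)'$. By (A.1),
$$Q_n=\nu^{-1}\sum_\alpha G(x_\alpha)(1,x_\alpha')\xrightarrow{p}Q.$$
The second-step normal equations give the exact identity
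$$Q_n\{\widehat M_H(z)-M(z)\}=\nu^{-1}\mathbf G'\{\mathbf r+(I-W)\delta\}+\nu^{-1}\mathbf G'\{W+(I-W)L\}\varepsilon.\tag{A.5}$$
Fix $\lambda\in\mathbb R^{q+1}$, and put $g=\lambda'G$, $\mathbf g=\mathbf G\lambda$ and $w=(I-W)\mathbf g$. Then
$$w_{is}=(1-a)g(x_{is})-b\sum_{t\ne s}g(x_{it}),\qquad |w_{is}|\le C\sum_tI_{it}.$$
Multiplied by $\lambda'$, the two terms of (A.5) are the bias $\nu^{-1}(\mathbf g'\mathbf r+w'\delta)$ and the noise $\nu^{-1}(W\mathbf g+L'w)'\varepsilon$.

*Step 1: the bias.* Since $L$ reproduces affine functions, $\delta_\alpha=\sum_\beta L_{\alpha\beta}r(z_\alpha,z_\beta)$. Define $\bar\delta_\alpha$ in the same way with $\bar L$ in place of $L$. Cauchy–Schwarz gives
$$|\delta_\alpha-\bar\delta_\alpha|\le C\|H_0\|^2d_\alpha^{1/2}.$$
Given $z_1$, the sum $\bar\delta_{1s}$ has variance $O(\|H_0\|^4/\nu_0)$ by (A.1). Its mean is always $O(\|H_0\|^2)$, and equals $\mu_{H_0}(z_{1s})+o(\|H_0\|^2)$ uniformly over $z_{1s}\notin\Delta$. Lemma A.1 and (A.3) now yield
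$$E\{I_{1t}|\delta_{1s}-\mu_{H_0}(z_{1s})|\}=o(|H|\,\|H_0\|^2).$$
Up to $o_p(\|H_0\|^2)$, the bias is therefore
$$\frac1\nu\sum_i\sum_tg(x_{it})\Big\{r(z,z_{it})+(1-a)\mu_{H_0}(z_{it})-b\sum_{s\ne t}\mu_{H_0}(z_{is})\Big\}.$$
By (A.1), this sum has standard deviation $O\{\nu^{-1/2}(\|H\|^2+\|H_0\|^2)\}$. To find its mean, condition on $z_{it}$, change variables and use R2. Since $\int G=e$ and the third moments of $K$ vanish, the three terms give $\lambda'QB_0$, $\lambda'QB_1$ and $\lambda'QB_2$, up to $o(\|H\|^2+\|H_0\|^2)$. So the bias equals
$$\lambda'Q(B_0+B_1+B_2)+o_p(\|H\|^2+\|H_0\|^2).\tag{A.6}$$

*Step 2: the first-step noise.* Let
$$\bar g(x)=\int g(x-H^{-1}H_0v)K(v)\,dv,$$
and let $\bar{\mathbf g}$ have entries $\bar g(x_\beta)$. Note that $\sup|\bar g|\le\sup|g|$ and $\int|\bar g|\le\int|g|$, so $E\bar g(x_\beta)^2=O(|H|)$. We claim that
$$E\|L'w-(1-a)\bar{\mathbf g}\|^2=o(\nu).\tag{A.7}$$

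If $K_{\alpha\beta}\ne0$, then column $\beta$ of $L-\bar L$ has at most $TN_\alpha$ nonzero entries. Applying Cauchy–Schwarz to each column and then Lemma A.1,
$$E\|(L-\bar L)'w\|^2\le T\,E\sum_\alpha w_\alpha^2d_\alpha=o(\nu).$$

It remains to treat $\bar L'w$. Let $\beta$ belong to individual 1, and write
$$(\bar L'w)_\beta=\sum_iX_i,\qquad X_i=\sum_sw_{is}\bar L_{(i,s),\beta}.$$
Given $z_1$, the variables $X_2,\dots,X_n$ are i.i.d., and
$$nE(X_2\mid z_1)=(1-a)\bar g(x_\beta)+O(|H|).$$
To see this, split $w_{2s}$ into its two parts. The first gives $(1-a)\bar g(x_\beta)$ exactly, because $\sum_sf_s$ cancels the denominator $\bar f$ in $\bar L$. The second is $O(n|H||H_0|/\nu_0)=O(|H|)$, because the bivariate densities are bounded.

Further, $|X_i|\le C/\nu_0$, $\Pr(X_1\ne0)=O(|H|)$ and $\Pr(X_2\ne0)=O(|H||H_0|)$. Hence
$$E\{(\bar L'w)_\beta-(1-a)\bar g(x_\beta)\}^2\le C\{EX_1^2+nEX_2^2+n^{-2}E\bar g(x_\beta)^2+|H|^2\}=O(|H|/\nu_0+|H|^2).$$
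This is $o(|H|)$, and summing over $\beta$ proves (A.7).

*Step 3: the limit law.* By R1, $E(\mathbf d'\varepsilon)^2\le CE\|\mathbf d\|^2$ for any vector $\mathbf d$ determined by the regressors. So (A.7) shows that $\sqrt\nu$ times the noise equals $\nu^{-1/2}\sum_i\zeta_i+o_p(1)$, where
$$\zeta_i=\sum_t\big\{g(x_{it})(\tau P^{1/2}\varepsilon_i)_t+(1-a)\bar g(x_{it})\varepsilon_{it}\big\}$$
are i.i.d. with mean zero.

In $E\zeta_1^2$, products from distinct periods contribute $O(|H|^2)$ by R2. For equal periods, use $P^{1/2}\Sigma P^{1/2}=I_T$ and $P^{1/2}\Sigma=\Sigma^{1/2}$. On the supports of $g$ and $\bar g$ we have $Hx\in HU+H_0U$, which shrinks to zero. Therefore
$$|H|^{-1}E\zeta_1^2=\bar f(z)\int\{\tau^2g^2+2\tau(1-a)\tilde\sigma_dg\bar g+(1-a)^2\sigma^2\bar g^2\}+o(1).$$
If every $\rho_j$ is finite, then $\bar g\to\lambda'G_\rho$ in $L^2$ by bounded convergence. If $\rho_j=\infty$, the integral defining $\bar g$ confines $v_j$ to an interval of length $O(h_j/h_{0j})$. Then $\sup|\bar g|\to0$, and so $\int\bar g^2\to0$. In either case $|H|^{-1}E\zeta_1^2\to\lambda'\Lambda\lambda$.

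Finally, $\zeta_1=\mathbf c'\varepsilon_1$, where $\mathbf c$ is a function of $z_1$ with $\|\mathbf c\|\le C$ and $E\|\mathbf c\|^2=O(|H|)$. For each $x>0$, R1 gives
$$|H|^{-1}E\{\zeta_1^21(|\zeta_1|>x\sqrt\nu)\}\le C\sup_{z_1}E\{\|\varepsilon_1\|^21(\|\varepsilon_1\|>x\sqrt\nu/C)\mid z_1\}\to0.$$
Lindeberg's theorem yields $\nu^{-1/2}\sum_i\zeta_i\xrightarrow{d}N(0,\lambda'\Lambda\lambda)$. Since $\lambda$ is arbitrary and $Q_n\xrightarrow{p}Q$, (A.5) and (A.6) give (3.2). The remainder in (3.2) is $o_p(\nu^{-1/2})$ under A5 and $\nu\|H_0\|^4=O(1)$. This proves (i).

For (ii), substitution shows that $4/\gamma_{21}^2$ times the criterion equals
$$\{c_0-\tau(c_1+c_2)\}^2+\eta\Big(\kappa_2\tau^2-2\kappa_1\tau+\sigma^2\int K_\rho^2\Big).$$
This is a nonnegative quadratic in $\tau$, and its minimizer is (3.3).

For (iii), $B_1+B_2=O(\|H_0\|^2)$, and $\sqrt\nu\|H_0\|^2=o(\sqrt\nu\|H\|^2)=o(1)$ by A5. □

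**Proof of Corollary 3.2.** In (a), either $1-\tau\tilde p_d=0$ or $G_\rho=0$, so $\Lambda=\tau^2\Gamma$. In the second case $\kappa_1=0$ and $\kappa_2=\int K^2$, which gives SU's formula.

In (b), $G_\rho=G$, so $\Lambda$ is $\Gamma$ times the variance of
$$(\tau P^{1/2}\varepsilon_1)_1+(1-\tau\tilde p_d)\varepsilon_{11}=\varepsilon_{11}+\tau\tilde p_o\sum_{s\ge2}\varepsilon_{1s}.$$
The polynomial $\omega(\tau)-\tau^2$ has degree at most two and is nonzero at $\tau=0$, so it has at most two roots. Lastly,
$$\omega(\tau)=\sigma^2+2(T-1)\sigma_u^2\,\tau\tilde p_o+(T-1)\{\sigma_v^2+(T-1)\sigma_u^2\}(\tau\tilde p_o)^2,$$
and $\tilde p_o=\{(\sigma_v^2+T\sigma_u^2)^{-1/2}-\sigma_v^{-1}\}/T<0$ when $\sigma_u^2>0$. Minimizing gives the stated values. □
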